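# How Many Safe Sets Does Safe LQR Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated-policy methods for the linear quadratic regulator (LQR) enforce hard constraints by drawing every input from a safe control set fixed in advance. One bounded safe set supports only a limited family of gains, so a learner may have to replace it on the way to the optimum. We ask how many safe sets are needed to cover a path between two stabilizing gains. For a controllable plant with $n$ states and one input, the worst-case answer is exactly $n$. For a generic plant with $m\ge2$ inputs, it is exactly $2n/m$ when $m$ divides $n$, and we determine it to within one otherwise. Ellipsoids attain these counts. The lower bounds hold for sets of any shape, and the multi-input bound comes from the rank of a symplectic form. We then require all the safe sets to respect prescribed constraints, up to any fixed tolerance. Between two gains certified by ellipsoids, the number of convex sets needed is bounded independently of the plant matrices and of all stability margins. No such bound holds if the intermediate sets must also be ellipsoids, even with two states.

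## 1 Introduction

Policy gradient methods solve the LQR problem from any stabilizing initial gain [8]. Sharma, Suttle and Sivaranjani [13] recently extended this theory to hard constraints. Following [15], they truncate a Gaussian policy to a safe control set $H(x)$. They choose its center so that the truncated mean equals $Kx$, and they prove approximate optimality within the class of gains for which this is possible at every reachable state.

This class has a restrictive geometry. A truncated Gaussian charges all of $H(x)$, so every gain in the class must cope with every state that the other gains can reach. If these states are bounded, the closed loop therefore stays bounded under arbitrary switching within the class. The initial gain and the optimal gain need not have this property together. A learner that moves continuously between them must then change its safe set along the way, and each change requires a new barrier function or invariant set. We count these sets.

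**Main Contributions.**

- **Exact worst-case counts.** The count is $n$ for one input. It is $2n/m$ for generic plants with $m\ge2$ inputs when $m$ divides $n$. In particular, in even dimension a second input generically saves nothing.
- **A symplectic obstruction.** Nilpotent closed loops carry a natural two-form. We show that passing through one safe set, of any shape, changes it by a form of rank at most $m(m-1)$.
- **Prescribed constraints.** Suppose two gains are certified by ellipsoids that agree within a factor $\kappa$. Then $C(n,\varepsilon)\log(2\kappa)$ convex safe sets connect them, retain their common initial states, and enlarge the constraints by at most a factor $1+\varepsilon$.
- **A separation between shapes.** Under prescribed constraints, the number of ellipsoidal safe sets can be unbounded, however much the constraints are relaxed.

**Related Work. (i) Geometry of stabilizing gains.** The set of stabilizing state feedbacks is connected, and indeed contractible [5]. Jongeneel and Schwan [11] construct stable homotopies from convex Lyapunov functions. Connectedness and compactness give a finite number of safe sets for each pair of gains, but no uniform bound. Consecutive steps of policy iteration share a Lyapunov function [10], but the number of steps depends on the data. We know of no earlier bound that is uniform over gains.

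**(ii) Switching and invariance.** Hespanha and Morse [9] make any family of stabilizing controllers stable under switching by choosing suitable dynamic realizations. This freedom is absent from the static class of [13]. Mestres et al. [12] study when a linear gain is both safe and stabilizing. It is well known that a single ellipsoid can be a conservative certificate [1]. Section 5 shows that no bounded number of ellipsoids repairs this.

**(iii) Techniques.** Our projection step is a form of the Schur–Levinson recursion. Our interlacing inequality combines Weyl's dimension argument with a resolvent estimate of Kreiss type. The two-form is the Kirillov–Kostant–Souriau form, and its use to bound the length of a chain was suggested by van der Kallen's work on word length [17]. Section 4 uses the convex parameterization of state feedback [3] and the nested small controls of [14, 16].

## 2 Problem Formulation

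### 2.1 Safe Sets and Their Policy Classes

Consider a controllable plant $x_{t+1}=Ax_t+Bu_t$, where $B\in\mathbb R^{n\times m}$ has rank $m$. Write $A_K=A+BK$, and call $K$ stabilizing if $\rho(A_K)<1$. Let $\mathbb B$ be the Euclidean unit ball. Ellipsoids are centered at the origin, and $\mathcal E(W)=W^{1/2}\mathbb B$ for $W\succeq0$.

**Definition 2.1.** A *safe set* $(\mathcal X,H)$ consists of a bounded set $\mathcal X$ that spans $\mathbb R^n$ and convex sets $H(x)\subset\mathbb R^m$, with volumes bounded above and away from zero, such that
$$Ax+BH(x)\subset\mathcal X\qquad\text{for all }x\in\mathcal X .$$
Its *class* consists of the stabilizing gains $K$ with $Kx\in\operatorname{int}H(x)$ for all $x\in\mathcal X$. It is *ellipsoidal* if $\mathcal X$ is an ellipsoid.

The points of $\operatorname{int}H(x)$ are exactly the means of Gaussians truncated to $H(x)$; see [13, Remark 7.3]. Definition 2.1 thus expresses Assumptions 2.1, 2.3 and 2.5 of [13], with $\mathcal X$ the reachable set. That set is bounded if the state constraints are, and it spans $\mathbb R^n$ if $\mathbb E[x_0x_0^\top]\succ0$. We do not impose the smoothness condition in their Assumption 2.6.

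**Definition 2.2.** For stabilizing $K,K'$, let $d(K,K')$ be the least number of safe sets whose classes cover some continuous path from $K$ to $K'$. Let $N(A,B)=\sup_{K,K'}d(K,K')$.

### 2.2 Chains of Gains

A *chain of length $N$* is a sequence $K_0,\dots,K_N$ such that, for each $i\ge1$, both $A_{K_{i-1}}$ and $A_{K_i}$ have operator norm at most one in some common norm. The chain is *quadratic* if these norms come from inner products and the operator norms are strictly below one.

**Proposition 2.3.**

1. *If $d(K,K')\le N$, then a chain of length $N$ joins $K$ to $K'$.*
2. *Let $\mathcal X$ be a symmetric convex body, let $\mathcal Z\subset\mathbb R^{n+m}$ be a convex neighborhood of the origin, and let $0<\lambda<1$. Suppose that two gains each satisfy $A_Kx\in\lambda\mathcal X$ and $(x,Kx)\in\lambda\mathcal Z$ for all $x\in\mathcal X$. Then*
$$H(x)=\{u:\ Ax+Bu\in\mathcal X,\ (x,u)\in\mathcal Z\}$$
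*defines a safe set whose class contains a neighborhood of the segment between them.*

*Proof in Section 7.1.* In particular, a quadratic chain of length $N$ gives a path covered by $N$ ellipsoidal safe sets.

Chains are preserved by changes of coordinates and by preliminary feedback. In studying them we may therefore use the Brunovský form [4]:
$$x=(x_1,\dots,x_\nu),\qquad x_k^+=E_kx_{k+1}\quad(k<\nu),\qquad x_\nu^+=u. \tag{1}$$
Here $x_k\in\mathbb R^{m_k}$, $1\le m_1\le\dots\le m_\nu=m$, and $E_k=[\,I\ \ 0\,]$.

Write $n=qm+r$ with $0\le r<m$. The plant is *generic* if $m_k=m$ for all $k\ge2$. This holds outside a proper algebraic set of pairs $(A,B)$.

## 3 Freely Chosen Safe Sets

We first let the designer choose the safe sets without further restriction.

### 3.1 Upper Bound

**Theorem 3.1.** *Any two stabilizing gains are joined by a quadratic chain of length $2q+\min\{r,2\}$. If $m=1$, they are joined by a quadratic chain of length $n$.*

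*Proof in Section 7.2.* After one step from each end, the two gains can be made to agree on an invariant subspace of dimension $m$. We then pass to the quotient.

### 3.2 Lower Bounds and the Exact Count

The first obstruction is that one safe set can move only $m$ poles across a large gap in time scales. It applies to every target, including the optimal gain of any LQR cost.

**Theorem 3.2** (Time-Scale Obstruction). *For every stabilizing $K'$ there is a stabilizing $K$ with $d(K,K')\ge\lceil n/m\rceil$.*

*Proof in Section 7.3.* With several inputs there is a second obstruction, which is present even when both gains place all poles at zero.

**Theorem 3.3** (Symplectic Obstruction). *Let $m\ge2$. On a nonempty open set of pairs of stabilizing gains,*
$$d(K,K')\ \ge\ 2\sum_{k=1}^{\nu}\frac{m_k(m_k-1)}{m(m-1)} .$$

*Proof in Section 7.4.* For a generic plant the right side equals $2q+2r(r-1)/(m(m-1))$. Combining the three theorems gives the count.

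**Corollary 3.4.** *Every controllable plant satisfies $\lceil n/m\rceil\le N(A,B)\le2\lceil n/m\rceil$. Moreover,*
$$N(A,B)=\begin{cases}n,& m=1,\\[2pt] 2n/m,& m\ge2,\ m\mid n,\ (A,B)\text{ generic}.\end{cases}$$
*For every other generic plant, $N(A,B)$ is $2q+\min\{r,2\}$ or one less.*

*Remark* 3.5. The bound of Theorem 3.3 also occurs on the way to an LQR optimum. Take $(K,K')$ in the open set, and consider the plant $(A+BK',B)$ with cost matrices $Q=\delta I$ and $R=I$. This plant is stable, so its optimal gain tends to zero as $\delta\to0$. For small $\delta$, the bound therefore applies to paths from $K-K'$ to the optimal gain.

## 4 Safe Sets within Prescribed Constraints

The ellipsoids of Theorem 3.1 may be very thin. Scaling them to fit given constraints can then exclude most initial states. We now fix both the constraints and the initial states.

**Theorem 4.1.** *For every $n$ and $\varepsilon\in(0,1)$ there is a constant $C(n,\varepsilon)$ with the following property. Let $\mathcal E,\mathcal E'$ be ellipsoids with*
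$$A_K\mathcal E\subset\operatorname{int}\mathcal E,\qquad A_{K'}\mathcal E'\subset\operatorname{int}\mathcal E',\qquad \kappa^{-1}\mathcal E\subset\mathcal E'\subset\kappa\mathcal E .$$
*Let $\mathcal Z$ be a closed convex neighborhood of the origin that contains $(x,Kx)$ for $x\in\mathcal E$ and $(x,K'x)$ for $x\in\mathcal E'$. Then some path from $K$ to $K'$ is covered by the classes of at most $C(n,\varepsilon)\log(2\kappa)$ safe sets. Each has $\mathcal X$ convex and satisfies*
$$\mathcal E\cap\mathcal E'\subset\mathcal X,\qquad \{(x,u):x\in\mathcal X,\ u\in H(x)\}\subset(1+\varepsilon)\mathcal Z .$$

*Proof in Section 7.5.* Thus, if the two certificates meet the true constraints with a relative margin $\varepsilon$, every intermediate truncated policy meets them surely from every initial state in $\mathcal E\cap\mathcal E'$.

The count does not depend on how slowly the closed loops decay or on how close the plant is to losing controllability. The proof follows the usual convex interpolation, but makes detours to gains that tolerate a fixed amount of input error. A bounded number of detours turns out to be enough.

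## 5 Example: Ellipsoids Do Not Suffice

Consider a slow integrator with a one-step input delay:
$$x_1^+=x_1+\beta x_2,\qquad x_2^+=u .$$
Fix any relaxation factor $\Lambda\ge2$, and set
$$k=\frac1{4\Lambda},\qquad K=(-k,0),\qquad K'=(-k/2,0),\qquad \mathcal Z=2\mathbb B\times[-2k,2k].$$
Call a safe set *admissible* if $\mathbb B\subset\mathcal X$ and all its pairs $(x,u)$ with $u\in H(x)$ lie in $\Lambda\mathcal Z$.

**Proposition 5.1.** *As $\beta\downarrow0$, a bounded number of admissible safe sets covers a path from $K$ to $K'$. If they must be ellipsoidal, at least $c\,\beta^{-1/2}$ are needed, where $c>0$ depends only on $\Lambda$.*

*Proof in Section 7.6.* An invariant ellipsoid determines the slow direction of the closed loop to within $O(\sqrt\beta)$, whereas the slow directions of $K$ and $K'$ differ by a fixed angle.

## 6 Conclusion

The number of safe sets needed between stabilizing gains is $n$ for one input, and is $2n/m$ for generic multi-input plants with $m\mid n$. A plant-independent bound survives prescribed constraints, provided the safe sets may be general convex bodies.

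Our constructions use $(A,B)$, and the LQR cost need not decrease along their paths. The constant $C(n,\varepsilon)$ is large, and we do not know whether the factor $\log(2\kappa)$ is necessary. For nongeneric multi-input plants, our bounds can differ by a factor of two.

## 7 Appendix

### 7.1 Safe Sets and Chains

*Proof of Proposition 2.3.* (1) A gain in the class of $(\mathcal X,H)$ satisfies $A_K\mathcal X\subset\mathcal X$. Hence $\|A_K\|\le1$ in the norm whose unit ball is the closed convex hull of $\mathcal X\cup-\mathcal X$.

The path is therefore covered by $N$ closed sets of the form $\{K:\|A_K\|\le1\}$. Since the path is connected, so is the intersection graph of those sets that meet it. A simple path in this graph gives a chain of length at most $N$, which we pad by repetition.

(2) For all $w$ in a small ball, $Bw\in(1-\lambda)\mathcal X$ and $(0,w)\in(1-\lambda)\mathcal Z$. So $H(x)$ contains a ball of fixed radius about $Kx$, for every $x\in\mathcal X$ and every $K$ on the segment. The sets $H(x)$ are convex, and they are uniformly bounded because $B$ is injective. Finally, $\rho(A_K)\le\lambda$ on the segment. The same properties, with smaller margins, hold for nearby gains. The matching Gaussian centers exist by the mean-value parameterization of exponential families [6]. ∎

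### 7.2 Upper Bound

**Lemma 7.1** (Lifting). *Suppose stabilizing gains $K,K'$ agree on a proper $A_K$-invariant subspace $V$. A quadratic chain of length $N\ge1$ between their induced closed loops on $\mathbb R^n/V$ lifts to a quadratic chain of length $N$ from $K$ to $K'$.*

*Proof.* Let $\pi$ be the quotient map. The pair $(A_K,B)$ induces a controllable plant $(\bar A,\pi B)$ on the quotient. Redundant inputs play no role, since chains depend only on closed loops.

Write the given closed loops as $\bar A+\pi BF_i$, choosing $F_0=0$ and $F_N\pi=K'-K$. Put $K_i=K+F_i\pi$. The matrices $A_{K_i}$ are block triangular and have the same stable block on $V$. For consecutive gains, choose inner products that make the diagonal blocks strict contractions. Multiplying the inner product on $V$ by a small constant makes the off-diagonal blocks arbitrarily small. ∎

*Proof of Theorem 3.1.* We use induction on $n$, for all $m$ at once. If $n=1$, one step suffices. If $n=m$, two steps through the closed loop $0$ suffice. Assume $n>m$, and use the form (1).

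Choose an inner product with $\|A_K\|<1$, and let $\Pi$ be the orthogonal projection onto $\operatorname{im}B$. The matrix $(I-\Pi)A_K=(I-\Pi)A$ is a closed loop $A_{\tilde K}$. It is a strict contraction in the same norm, and it vanishes on $\ker A$. Construct $\tilde K'$ from $K'$ in the same way. Both new gains vanish on $\ker A$.

The plant (1) consists of $m$ shift registers, of lengths $\nu_1,\dots,\nu_m$. For $\lambda\in\mathbb R$ and $\xi\in\mathbb R^m$, let $v(\lambda,\xi)$ have entries $\xi_j(1,\lambda,\dots,\lambda^{\nu_j-1})$ in register $j$. Let $w(\lambda,\xi)=(\xi_j\lambda^{\nu_j})_j$. Then
$$Av+Bw=\lambda v .$$
The vectors $v(0,e_j)$ form a basis of $\ker A$, and $w(0,e_j)=0$.

The vectors $v(\lambda,\xi)$ span $\mathbb R^n$. Hence some $m$ of them, $v_j=v(\lambda_j,\xi^j)$, satisfy
$$\operatorname{rank}[\,B,v_1,\dots,v_m\,]=\min\{2m,n\}.$$
This follows from the nonvanishing of a polynomial in the parameters, so it also holds at points $(\lambda_j,\xi^j)$ arbitrarily near $(0,e_j)$.

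For such points, arbitrarily small changes of $\tilde K$ and $\tilde K'$ make both gains send $v_j$ to $w(\lambda_j,\xi^j)$. The strict contractions persist. The two gains now agree on the invariant subspace spanned by the $v_j$. The quotient has $n-m$ states and input rank $\min\{m,n-m\}$. We have used two steps, so Lemma 7.1 and induction give the length $2q+\min\{r,2\}$.

Now let $m=1$, and first take $n=2$. A stable closed loop is $(x_1,x_2)\mapsto(x_2,y)$, where $y=-bx_1-ax_2$, $|b|<1$ and $|a|<1+b$. Put $k=-a/(1+b)$ and
$$V(x_1,x_2)=x_1^2-2kx_1x_2+(1+\epsilon)x_2^2 .$$
For any value of $y$,
$$V(x_1,x_2)-V(x_2,y)=(x_1-kx_2)^2-(y-kx_2)^2+\epsilon(x_2^2-y^2). \tag{2}$$
For the given closed loop, $y-kx_2=-b(x_1-kx_2)$. At $\epsilon=0$, (2) is therefore positive semidefinite with null line $x_1=kx_2$. On that line $x_2^2-y^2=(1-k^2)x_2^2$. So (2) is positive definite for all small $\epsilon>0$.

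For the closed loop $y=cx_1$ with $c=1-\epsilon$, (2) equals
$$\epsilon\big[(1+c-c^2)x_1^2-2kx_1x_2+x_2^2\big],$$
which is also positive definite. Thus any two stabilizing gains are one step from this closed loop once $\epsilon$ is small.

For general $n$, factor both characteristic polynomials into real quadratics and at most one linear factor. Replace the factors one at a time. Let $f$ be the product of the factors left unchanged in one replacement. The old and new closed loops both act as the shift on the space of length-$n$ windows of sequences annihilated by $f$. By Lemma 7.1, a quadratic factor costs two steps and a linear factor costs one. The total is $n$. ∎

### 7.3 The Time-Scale Obstruction

**Lemma 7.2.** *Let $T$ act on a complex normed space of dimension $k\le n$, and suppose $\|s(s+T)^{-1}\|\le2$ for all $s>0$. Then $\|T\|\le C_n\rho(T)$, where $C_n\ge1$ depends only on $n$.*

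*Proof.* The hypothesis is invariant under positive scaling, so it suffices to bound $\|T\|$ when $\rho(T)\le1$. Expand the characteristic polynomial $\chi$ of $T$ in partial fractions:
$$\frac{\chi(z)}{\prod_{j=1}^{k-1}(z+j)}=z+c_0+\sum_{j=1}^{k-1}\frac{c_j}{z+j}.$$
The roots of $\chi$ lie in the unit disc, so the $c_j$ are bounded in terms of $n$. The Cayley–Hamilton theorem gives $T=-c_0-\sum_jc_j(T+j)^{-1}$. ∎

For a matrix $L$, list the numbers $|1-\lambda|$ over its eigenvalues as $\delta_1(L)\le\dots\le\delta_n(L)$.

**Lemma 7.3** (Interlacing). *Suppose $\|L\|,\|L'\|\le1$ in a common norm and $\operatorname{rank}(L-L')\le m$. Then $\delta_j(L')\le C_n^2\,\delta_{j+m}(L)$ whenever $j+m\le n$.*

*Proof.* Complexify the norm by $\|z\|=\max_\phi\|\operatorname{Re}(e^{i\phi}z)\|$. Put $T=I-L$ and $T'=I-L'$. The Neumann series gives $\|s(s+T)^{-1}\|\le1$, and likewise for $T'$. We may assume $\delta_j(L')>0$.

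Choose a $T$-invariant subspace $V$ carrying the $j+m$ eigenvalues of least modulus. Choose a $T'$-invariant subspace $V'$ carrying the $n-j+1$ eigenvalues of greatest modulus. On $V'$,
$$s(s+T'^{-1})^{-1}=I-s^{-1}(s^{-1}+T')^{-1}$$
has norm at most two. So Lemma 7.2 applies to $T|_V$ and to $(T'|_{V'})^{-1}$.

Since $\dim(V\cap V')\ge m+1$, some unit vector $x\in V\cap V'$ satisfies $Tx=T'x$. Hence
$$\delta_j(L')/C_n\le\|T'x\|=\|Tx\|\le C_n\,\delta_{j+m}(L).\qquad∎$$

*Proof of Theorem 3.2.* Suppose a chain of length $N<n/m$ joins $K$ to $K'$. Applying Lemma 7.3 at each step gives
$$0<\delta_1(A_{K'})\le C_n^{2N}\delta_{1+Nm}(A_K)\le C_n^{2n}\delta_n(A_K).$$
This fails if $K$ places all poles at a real point sufficiently close to $1$ from below. ∎

### 7.4 The Symplectic Obstruction

*Proof of Theorem 3.3.* Use the form (1). Let $\mathcal S$ be the affine space of closed loops, that is, the matrices that agree with $A$ outside the last $m$ rows. Put $\mu=\sum_km_k(m_k-1)$.

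Suppose the pairs joined by chains of length $N$ are dense among pairs of stabilizing gains. By Proposition 2.3, it suffices to prove
$$2\mu\le Nm(m-1). \tag{3}$$

**Step 1: Rescaling.** We first establish the following statement.

> $(*)$ For all nilpotent $L,L'\in\mathcal S$ and all $\epsilon>0$, there are $L_0,\dots,L_N\in\mathcal S$ and invertible $g_1,\dots,g_N$ with two properties. The entries of $L_0-L$ and $L_N-L'$ have absolute value at most $\epsilon^n$. The entries of $g_i^{-1}L_{i-1}g_i$ and $g_i^{-1}L_ig_i$ have absolute value at most $\epsilon$.

Let $\Delta=\operatorname{diag}(\epsilon^kI_{m_k})$. Since $\Delta^{-1}A\Delta=\epsilon A$, the map $\phi(L)=\epsilon^{-1}\Delta^{-1}L\Delta$ is a homeomorphism of $\mathcal S$. The matrices $\phi(L)$ and $\phi(L')$ are nilpotent, hence stable. Approximate them by the ends of a chain, and apply $\phi^{-1}$ to that chain.

Consecutive matrices now have norm at most $\epsilon$ in a common norm. Take the columns of $g_i$ to be an Auerbach basis for it, meaning unit vectors whose dual functionals also have norm one. This proves $(*)$.

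**Step 2: A family of nilpotent closed loops.** For each $k$, let $h_k$ be a unit lower triangular matrix and $p_k$ a strictly upper triangular matrix, both of size $m_k$. Treat their free entries as $\mu$ independent variables.

There is a unique strictly upper triangular $n_k$ such that $n_kh_k^{-1}$ has strictly upper part $p_k$. Indeed, this is a square linear system, and it is injective: if $n_kh_k^{-1}$ is lower triangular, then so is $n_k$, and $n_k=0$. Put
$$h=\operatorname{diag}(h_k),\qquad T_k=h_kn_kh_k^{-1},\qquad T=\operatorname{diag}(T_k).$$

Construct a block lower triangular matrix $S$, with identity diagonal blocks and block rows $S_k$, by solving
$$E_kS_{k+1}=S_kA-T_kS_k\qquad(k<\nu).$$
This is possible because $E_k$ is onto, while the right side has $E_k$ in block column $k+1$ and zeros after it. Then $(A+T)S-SA$ has range in $\operatorname{im}B$, a subspace that $S^{-1}$ preserves. Therefore
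$$L:=S^{-1}(A+T)S\in\mathcal S .$$
With $J=S^{-1}h$, the matrix $J^{-1}LJ=h^{-1}Ah+\operatorname{diag}(n_k)$ is strictly upper triangular. In particular, $L$ is nilpotent.

The matrix $dS\,S^{-1}$ is strictly block lower triangular, and its first block subdiagonal is that of $dS$. Hence
$$\begin{aligned}\operatorname{tr}(L\,dJ\,J^{-1})&=-\operatorname{tr}\big((A+T)\,dS\,S^{-1}\big)+\operatorname{tr}\big((A+T)\,dh\,h^{-1}\big)\\&=-d\operatorname{tr}(AS)+\sum_k\operatorname{tr}(p_k\,dh_k).\end{aligned}$$
The exterior derivative of this one-form is the standard symplectic form
$$\omega=\sum_k\sum_{a>b}d(p_k)_{ba}\wedge d(h_k)_{ab}.$$
Take a second copy $L',J',\omega'$ in $\mu$ new variables. Then $\omega-\omega'$ has constant coefficients and full rank $2\mu$.

**Step 3: Passing to Puiseux series.** Let $\Bbbk$ be a real closure of the field of real rational functions in the $2\mu$ variables, under any ordering. Let $\mathbb F$ be the field of Puiseux series over $\Bbbk$ in a positive infinitesimal $\epsilon$. This field is real closed.

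By the Tarski–Seidenberg principle, a first-order statement about ordered fields that holds over $\mathbb R$ holds over every real closed extension [2]. So $(*)$ holds over $\mathbb F$. We apply it to the matrices $L,L'$ of Step 2 and to this $\epsilon$.

Let $\mathcal O\subset\mathbb F$ be the ring of series without negative powers, and let $\mathfrak m$ be the ideal of series with only positive powers. The $2\mu$ partial derivatives extend uniquely to commuting derivations of the algebraic extension $\Bbbk$. Extend them to $\mathbb F$ coefficientwise. They annihilate all powers of $\epsilon$ and preserve both $\mathcal O$ and $\mathfrak m$.

We use differential forms in the $2\mu$ variables with coefficients in $\mathbb F$. Write $\equiv$ for equality of coefficients modulo $\mathfrak m$. Exterior differentiation preserves $\equiv$.

Call an invertible $g$ a *frame* for a matrix $M$ if $g^{-1}Mg$ has entries in $\mathfrak m$. Define
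$$\theta(M,g)=\operatorname{tr}(M\,dg\,g^{-1}).$$
By $(*)$, $g_i$ is a frame for both $L_{i-1}$ and $L_i$.

Put $g_0=J\operatorname{diag}(\epsilon,\dots,\epsilon^n)$, and define $g_{N+1}$ in the same way from $J'$. Conjugation by the diagonal factor multiplies entry $(a,b)$ by $\epsilon^{b-a}$. Since $J^{-1}LJ$ is strictly upper triangular and $L_0-L$ has entries in $\epsilon^n\mathcal O$, the matrix $g_0$ is a frame for $L_0$. Likewise $g_{N+1}$ is a frame for $L_N$. Step 2 gives
$$d\theta(L_0,g_0)\equiv\omega,\qquad d\theta(L_N,g_{N+1})\equiv\omega'. \tag{4}$$

**Step 4: Independence of the frame.** Let $g$ and $gP$ be frames for $M$. Put $X=g^{-1}Mg$ and $X'=P^{-1}XP$, so both have entries in $\mathfrak m$.

Gaussian elimination with pivots of least order gives $P=U\Sigma V$, where $U,V\in GL_n(\mathcal O)$ and $\Sigma$ is diagonal with powers of $\epsilon$ as entries. Since $d\Sigma=0$,
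$$\theta(M,gP)-\theta(M,g)=\operatorname{tr}(X\,dP\,P^{-1})=\operatorname{tr}(X\,dU\,U^{-1})+\operatorname{tr}(X'V^{-1}dV)\equiv0. \tag{5}$$

**Step 5: The effect of one step.** Right multiplication by $GL_n(\mathcal O)$ preserves frames. Using column operations over $\mathcal O$, with a pivot of least order in each successive row, we may assume $g_i=\ell\Sigma$. Here $\ell$ is unit lower triangular over $\mathbb F$, and $\Sigma$ is diagonal with powers of $\epsilon$ as entries. Then
$$\theta(L_{i-1},g_i)-\theta(L_i,g_i)=\operatorname{tr}(Y\,d\ell),\qquad Y=\ell^{-1}(L_{i-1}-L_i).$$
Only the last $m$ rows of $Y$ can be nonzero, and $d\ell$ is strictly lower triangular. Thus
$$\operatorname{tr}(Y\,d\ell)=\sum_{n-m<b<a\le n}Y_{ba}\,d\ell_{ab}.$$
This sum has $m(m-1)/2$ terms, so its exterior derivative has rank at most $m(m-1)$ over $\mathbb F$.

Sum over $i=1,\dots,N$, telescope using (5), and differentiate. By (4), the form $\omega-\omega'$ is congruent to a two-form of rank at most $Nm(m-1)$. A matrix congruent modulo $\mathfrak m$ to an invertible real matrix is invertible. This proves (3). ∎

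### 7.5 Prescribed Constraints

All norms in this section are Euclidean. The next lemma adds damping one time scale at a time. Its tolerance $\delta$ is independent of the system.

**Lemma 7.4** (Uniform Damping). *For every $n$ and $\eta\in(0,1)$ there is $\delta\in(0,\eta]$ with the following property. Consider $x_{t+1}=Lx_t+Gv_t$ in dimension at most $n$, with $\|L\|<1$ and $\|G\|\le1$. There are matrices $F_0=0,F_1,\dots,F_n$, of norm at most $\eta$, such that*
$$|x_0|\le1\quad\Longrightarrow\quad|x_t|\le|x_0|+\eta\ \text{ for all }t$$
*in each of the following cases:*

- *(a) For some fixed $i\ge1$, $v_t\in\{F_{i-1}x_t,F_ix_t\}$ for all $t$.*
- *(b) $|v_t-F_nx_t|\le\delta$ for all $t$.*

*Proof.* We use induction on $n$. Dimension zero and the case $G=0$ are trivial. Put $\beta=\|G\|$ and
$$F_1=-\frac{\eta}{2\beta}G^\top L,\qquad L_1=L+GF_1=\Big(I-\frac{\eta}{2\beta}GG^\top\Big)L .$$
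Then $\|F_1\|\le\eta/2$, $\|L_1\|<1$ and $|\det L_1|\le e^{-\eta\beta/2}$. So some eigenvalue of $L_1$ has modulus at most $e^{-\alpha_0}$, where $\alpha_0=\eta\beta/(2n)$.

Fix $\tau=\tau(n,\eta)\in(0,1)$, to be chosen below. By the pigeonhole principle, for some $\alpha=\alpha_0\tau^j$ with $0\le j<n$, no eigenvalue has modulus in $(e^{-\alpha},e^{-\tau\alpha}]$.

Let $V\ne0$ be the real invariant subspace for the eigenvalues of modulus at most $e^{-\alpha}$. Write $x=(y,z)\in V\oplus V^\perp$ and
$$L_1=\begin{pmatrix}S&C\\0&D\end{pmatrix},\qquad G=\begin{pmatrix}G_1\\G_2\end{pmatrix}.$$
If $V^\perp=0$, the terms involving $z$ below are absent.

The least singular value of the contraction $D$ is at least $|\det D|\ge e^{-n\tau\alpha}$. Therefore
$$|Sy+Cz|^2\le|y|^2+|z|^2-|Dz|^2\le|y|^2+2n\tau\alpha|z|^2 .$$
So $[\,S,\ (2n\tau\alpha)^{-1/2}C\,]$ is a contraction, which means $CC^\top\preceq2n\tau\alpha(I-SS^\top)$. Taking traces and telescoping gives
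$$\sum_{k\ge0}\|S^kC\|^2\le2n^2\tau\alpha .$$

The matrix $S^{\lceil1/\alpha\rceil}$ lies in the compact set of contractions with spectral radius at most $1/e$. On that set, some fixed power has norm at most $1/2$. Hence $\|S^T\|\le1/2$ for some integer $T\le c_n/\alpha$. Summing in blocks of length $T$ and using Cauchy–Schwarz,
$$\sum_{k\ge0}\|S^k\|\le\frac{2c_n}{\alpha},\qquad\sum_{k\ge0}\|S^kC\|\le2n\sqrt{2c_n\tau}. \tag{6}$$
Choose $\tau$ so that the last bound is at most $\eta/6$. Since $\beta/\alpha\le2n/(\eta\tau^n)$, we can then choose $\eta'=\eta'(n,\eta)\le\eta/3$ with $6c_n\eta'\beta/\alpha\le\eta/3$.

Apply the induction hypothesis to $(D,G_2)$ with parameters $n-1$ and $\eta'$. It gives $\delta\le\eta'$ and matrices $\bar F_0=0,\dots,\bar F_{n-1}$. Define $F_{i+1}x=F_1x+\bar F_iz$. These matrices have norm at most $\eta$.

In case (a) with $i=1$, both closed loops are contractions, and the claim holds. In every other case, put $\bar v_t=v_t-F_1x_t$. Then
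$$z_{t+1}=Dz_t+G_2\bar v_t,\qquad y_{t+1}=Sy_t+Cz_t+G_1\bar v_t .$$
The induction hypothesis gives $|z_t|\le|z_0|+\eta'\le2$, and so $|\bar v_t|\le3\eta'$. By (6), $|y_t|\le|y_0|+2\eta/3$. Together these bounds give $|x_t|\le|x_0|+\eta$. ∎

*Proof of Theorem 4.1.* Write $\mathcal E=\mathcal E(W)$ and $\mathcal E'=\mathcal E(W')$. Replace $(A,B)$ by $(A/\lambda,B/\lambda)$, with $\lambda<1$ so close to one that the hypotheses still hold.

Call two gains *linked* if there is a symmetric convex body $\mathcal X\supset\mathcal E\cap\mathcal E'$, invariant under both rescaled closed loops, over which both gains have graphs in $(1+\varepsilon/2)\mathcal Z$. By Proposition 2.3(2), applied with $(1+\varepsilon)\mathcal Z$, each link gives one safe set of the required kind for the original plant. It remains to count links.

**Step 1: Interpolation.** For $t\in[0,1]$, define $Z_t$, and then $W_t\succ0$, $K_t$ and the Schur complement $\Sigma_t\succeq0$, by
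$$Z_t=(1-t)\begin{bmatrix}I\\K\end{bmatrix}W\begin{bmatrix}I\\K\end{bmatrix}^{\!\top}+t\begin{bmatrix}I\\K'\end{bmatrix}W'\begin{bmatrix}I\\K'\end{bmatrix}^{\!\top}=\begin{bmatrix}I\\K_t\end{bmatrix}W_t\begin{bmatrix}I\\K_t\end{bmatrix}^{\!\top}+\begin{bmatrix}0&0\\0&\Sigma_t\end{bmatrix}.$$
Multiplying by $[\,A\ \ B\,]$ and its transpose gives
$$A_{K_t}W_tA_{K_t}^\top+B\Sigma_tB^\top\prec W_t. \tag{7}$$
The squared support functions of $\mathcal E(W_t)$ and $\mathcal E(Z_t)$ are affine in $t$. Hence $\mathcal E(W_t)\supset\mathcal E\cap\mathcal E'$ and $\mathcal E(Z_t)\subset\mathcal Z$. In particular, $\mathcal Z$ contains the graph of $K_t$ over $\mathcal E(W_t)$, and it contains $\{0\}\times\mathcal E(\Sigma_t)$.

Put $j_0=\lceil\log_2(2\kappa^2)\rceil$. Cover $[0,1/2]$ by $[0,2^{-j_0}]$ and the intervals $[2^{-j-1},2^{-j}]$ for $1\le j<j_0$. If $s$ is the right endpoint of one of these intervals, then every $t$ in it satisfies
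$$Z_t\preceq2Z_s,\qquad W_s\preceq2W_t. \tag{8}$$
These follow by comparing coefficients, using $sW'\preceq W/2$ on the first interval. Cover $[1/2,1]$ symmetrically. It now suffices to cross one interval satisfying (8) with a number of links bounded in terms of $n$ and $\varepsilon$.

**Step 2: Detours.** Fix such an interval and its reference point $s$. Put $\eta=\varepsilon/10$, $U=(\Sigma_s/2)^{1/2}$, and
$$K_t[F]=K_t+UFW_t^{-1/2}.$$
In the coordinates $W_t^{-1/2}x$, the closed loop of $K_t[F]$ is $L_t+G_tF$, where
$$L_t=W_t^{-1/2}A_{K_t}W_t^{1/2},\qquad G_t=W_t^{-1/2}BU .$$
By (7) and (8), $\|L_t\|<1$ and $\|G_t\|\le1$.

Suppose $\|F\|,\|F'\|\le2\eta$, and all products of $L_t+G_tF$ and $L_t+G_tF'$ have norm at most $1+\eta$. Then $K_t[F]$ and $K_t[F']$ are linked. To see this, let $\mathcal X$ be the closed convex hull of the orbit of $\mathcal E(W_t)$ under the two closed loops. It lies in $(1+\eta)\mathcal E(W_t)$. Both graphs over it therefore lie in
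$$(1+\eta)(1+2\eta)\mathcal Z\subset(1+\varepsilon/2)\mathcal Z .$$

Apply Lemma 7.4 to $(L_t,G_t)$, and call its last matrix $F^t$. By case (a), $n$ links join $K_t$ to $\hat K_t:=K_t[F^t]$.

Moreover, $\hat K_t$ is linked to $K_t[F]$ whenever $\|F-F^t\|\le\delta/2$. Indeed, as long as a switched trajectory has norm at most $2$, its input satisfies the condition of case (b). Induction on time then keeps its norm at most $1+\eta$.

**Step 3: Only boundedly many detours are needed.** Multiply $Z_t\preceq2Z_s$ by $[\,-K_s\ \ I\,]$ and its transpose. This gives
$$(K_t-K_s)W_t(K_t-K_s)^\top\preceq2\Sigma_s=4U^2 .$$
An inequality $MM^\top\preceq4U^2$ implies $M=UY$ with $\|Y\|\le2$ [7]. Using (8), we can therefore write
$$\hat K_t=K_s+UY_tW_s^{-1/2},\qquad\|Y_t\|\le(2+\eta)\sqrt2\le5 .$$
If $\|Y_t-Y_{t'}\|\le\delta/3$, then $\hat K_{t'}=K_t[F]$ with $\|F-F^t\|\le\sqrt2\,\delta/3\le\delta/2$. So $\hat K_t$ and $\hat K_{t'}$ are linked.

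Partition the ball of radius $5$ in $\mathbb R^{m\times n}$ into cells of diameter at most $\delta/3$. Since $m\le n$, their number can be bounded by some $M(n,\varepsilon)$. Color each $t$ by the cell containing $Y_t$. If $t$ and $t'$ have the same color, then $2n+1$ links join $K_t$ to $K_{t'}$.

By continuity, compactness and the strict inequality (7), consecutive gains $K_t$ on a sufficiently fine grid are linked through $\mathcal E(W_t)$. Start at the first grid point. Jump to the last grid point of the current color, advance by one grid point, and repeat. No color is used twice. So at most $(2n+2)M(n,\varepsilon)$ links cross the interval, however fine the grid is. There are $2j_0$ intervals, which proves the theorem. ∎

### 7.6 The Example

*Proof of Proposition 5.1.* For small $\beta>0$, the matrix $A_K$ has two distinct eigenvalues in $(0,1)$. Its eigenvectors tend to $(1,-k)$ and $(0,1)$ as $\beta\to0$. This limiting basis has condition number below $2$. The Euclidean norm in the eigenbasis therefore gives a strictly contracted ellipsoid $\mathcal E$ with $\mathbb B\subset\mathcal E\subset2\mathbb B$. The same holds for $K'$. Theorem 4.1, with $\kappa=2$ and $\varepsilon=1/2$, proves the first claim.

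Now consider an admissible safe set with $\mathcal X=\mathcal E(W)$, so that $I\preceq W\preceq4\Lambda^2I$. Let $(a,b)$ be a gain in its class, with closed loop $L$. The input constraint on $\mathbb B$ gives $|(a,b)|\le1/2$. Invariance gives
$$0\preceq P:=W-LWL^\top\preceq W .$$
Below, implied constants depend only on $\Lambda$.

Since $L^\top e_1=e_1+\beta e_2$, we have $P_{11}=O(\beta)$. Positive semidefiniteness then gives $P_{21}=O(\sqrt\beta)$. On the other hand,
$$P_{21}=(1-b)W_{21}-aW_{11}+O(\beta).$$
It follows that
$$\frac{a}{1-b}=\frac{W_{21}}{W_{11}}+O(\sqrt\beta).$$
So on one class, $a/(1-b)$ ranges over an interval of length $O(\sqrt\beta)$. Along any covered path from $K$ to $K'$, this quantity varies continuously from $-k$ to $-k/2$. At least $c\,\beta^{-1/2}$ classes are therefore needed. ∎
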